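# Information Bounds for Bounded Densities: A Necessary $n^{-1/4}$ Rule for Polynomial Parameters and an Exact Criterion for Quadratic Ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which parameters can be estimated efficiently, uniformly in the density, when the density is known only to be bounded. The parameters considered have influence functions bounded in $L_2$. For polynomial parameters, efficiency is possible only if the influence function can itself be estimated in $L_1$ at rate $o(n^{-1/4})$. For infinitely smooth parameters this holds with an arbitrarily small loss in the exponent. For every quadratic parameter given by a bounded form on $L_2$, we find the minimax risk up to constants and a necessary and sufficient condition for efficiency. For infinitely smooth parameters in general, the information bound is attained if the influence functions have $L_2$ entropy exponent below 2, and the uniform rate $n^{-1/2}$ is impossible if their $L_1$ exponent exceeds 4. Both numbers are sharp.

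*Running head:* Information bounds for bounded densities

*AMS Subject Classification:* 62G05, 62G20

*Key Words and Phrases:* Efficient estimation, influence function, quadratic functional, metric entropy, Grothendieck's inequality.

## 1. Introduction.

Let $X_1,\dots,X_n$ be i.i.d. with density $p\in\mathbf P$ on $[0,1]$, and let $\theta:\mathbf P\to R$ be a nonconstant parameter. The model of main interest is
$$\mathbf P_M=\{\text{all densities } p\le M\},\qquad M>1.$$
Write $L_2^0$ for the square integrable functions with integral 0. We suppose throughout that:

1) $\mathbf P$ is a convex, $L_1$ closed subset of $\mathbf P_M$ containing the uniform density 1, and $\mathbf P-\mathbf P$ spans a dense subspace of $L_2^0$.

2) There is a bounded set $\mathcal L=\{l_p:p\in\mathbf P\}\subset L_2^0$ such that, for $p,q\in\mathbf P$ and $p_t=(1-t)p+tq$, the function $\phi(t)=\theta(p_t)$ is $C^1$ on $[0,1]$, with
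$$\phi'(t)=\int l_{p_t}(q-p).\tag{1.1}$$

In particular $\theta$ is bounded and $L_1$ continuous. We call $\theta$ *$k$-smooth*, $k\ge2$, if the first $k$ derivatives of $\phi$ are bounded uniformly in $p,q$. We call it *infinitely smooth* if this holds for every $k$, and *polynomial* if all the $\phi$ are polynomials of bounded degree. Polynomial parameters are infinitely smooth. These are conditions on the parameter, not on the densities.

At any $p$ bounded away from 0, the efficient influence function is $\tilde l_p=l_p-\int l_pp$ and the information bound is $\mathrm{Var}_p\,l_p(X)$; see van der Vaart (1998, Ch. 25). We call $T_n$ *uniformly efficient* if
$$T_n=\theta(p)+n^{-1}\sum_{i=1}^n\tilde l_p(X_i)+o_P(n^{-1/2})\quad\text{uniformly in }p\in\mathbf P.\tag{1.2}$$
The minimax risk is
$$R_n=\inf_T\sup_p\{E_p(T-\theta(p))^2\}^{1/2}.$$
The two point argument, near an interior point of a segment where $\phi'\ne0$, gives $R_n\ge cn^{-1/2}$.

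Ritov and Bickel (1990) showed that in $\mathbf P_M$ the parameter $\int p^2$ cannot be estimated at any polynomial rate, in spite of its finite information bound. They expected many other parameters to behave in the same way. Their explanation, offered as a heuristic, was that a local bound has force only when a preliminary accuracy of $o_P(n^{-1/4})$ is available. They also asked what structure of the influence function and of the model makes the bound valid.

Most later work fixes a type of parameter and asks how small the model must be. Integral functionals of smooth densities were treated by Bickel and Ritov (1988), Birgé and Massart (1995) and Laurent (1996). Broader classes appear in Robins et al. (2008), Koltchinskii and Li (2023) and Chaubet and Divol (2025). Balakrishnan, Kennedy and Wasserman (2023) give lower bounds for particular functionals without smoothness. Among general results, Donoho and Liu (1991) determine the rate for linear parameters on convex models. Klaassen (1987) shows that asymptotic linearity implies consistent estimability of the influence function, but gives no rate of convergence in norm.

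Here we fix the model and ask which parameters achieve their bounds.

In Section 2 we show that, for polynomial parameters under 1) and 2), the $n^{-1/4}$ heuristic is a theorem about all estimates. What must be estimable at that rate is the influence function, in a norm which for $\mathbf P_M$ is the $L_1$ norm.

In Section 3 we answer the question exactly for quadratic parameters, on $\mathbf P_M$ and on periodic Hölder balls of noninteger order.

In Section 4 we give necessary conditions and sufficient conditions in terms of the entropy of $\mathcal L$. They identify the polynomial parameters which, like $\int p^2$, have no polynomial rate even pointwise. Section 5 shows that the exponents in these conditions cannot be improved. We do not obtain an exact criterion for efficiency in degree three or more.

Estimates may be randomized. Constants $c,C$ may depend on $\mathbf P$ and $\theta$. We fix enumerated countable $L_2$ dense subsets $\mathbf Q\subset\mathbf P$ and $\mathcal L_0\subset\mathcal L$. Taking the first suitable member of one of these makes all our selections measurable.

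## 2. The $n^{-1/4}$ rule is necessary.

Define
$$\|f\|_*=\sup_{q,q'\in\mathbf P}\int f(q-q').$$
By 1) this is a norm on $L_2^0$, and $\|f\|_*\le C\|f\|_2$. For $\mathbf P=\mathbf P_M$,
$$\|f\|_*\asymp\Big\|f-\int f\Big\|_1.\tag{2.1}$$
The upper bound holds because $|q-q'|\le M$. For the lower bound take $q'=1$ and $q=1+c(g-\int g)$, where $g=\mathrm{sgn}(f-\int f)$.

Let
$$\rho_n=\inf_{\hat l}\sup_p\{E_p\|\hat l-l_p\|_*^2\}^{1/2}$$
be the minimax risk for estimating the influence function from $n$ observations. Let $\bar\rho_n$ be the same quantity for the norm $\|\cdot\|_2$.

**Theorem 1:**

a) *If $\theta$ is polynomial, there is an integer $C$ such that*
$$\rho_{Cn^2}\le CR_n\quad\text{for all }n.\tag{2.2}$$
*If $\theta$ is $k$-smooth, the same holds with $R_n^{1-1/k}$ in place of $R_n$.*

b) *If $\theta$ is polynomial and has a uniformly efficient estimate, then $\rho_n=o(n^{-1/4})$.*

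c) *Conversely, $R_{2n}\le C(\rho_n+n^{-1/2})$.*

Thus a polynomial parameter is at most quadratically easier to estimate, in sample size, than its whole influence function.

To see why, note that a sample from $p$ can be turned into a sample from $(1-t)p+tq$, for any known $q$, by replacing some of its points. So an estimate of $\theta$ based on $m$ points also estimates each directional derivative at $p$. The difficulty is to handle all directions at once, since $\mathbf P$ need not be totally bounded. But $q$ reaches the estimate only through $m$ artificial points, whose joint density is at most $M^m$. Uniformity in $q$ therefore costs no more than a union bound over $e^{Cm}$ events, and $Cm$ independent blocks of size $m$ pay for this.

The same square occurs in the bound of Babai and Kimmel (1997) for simultaneous message protocols, which Blais, Canonne and Gur (2019) applied to testing discrete distributions. The exponential inequality we use is of the type in Catoni (2012) and Catoni and Giulini (2017).

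We first pass from bounds in probability to moment bounds. Part a) of the next lemma uses the interval intersection device found in Devroye et al. (2016).

**Lemma 1:**

a) *Let $r_n>0$ and let $nr_n$ be nondecreasing. If $\sup_pP_p[|T_n-\theta(p)|>r_n]\le1/8$ for large $n$, then $R_n=O(r_n)$.*

b) *If a uniformly efficient estimate exists, there is an estimate with bias $o(n^{-1/2})$ and standard deviation $O(n^{-1/2})$, uniformly on $\mathbf P$.*

**Proof:** a) Since $\theta$ is bounded, we may multiply $r_n$ by a constant and assume the hypothesis for all $n$. For $j\le n$, take the median of the estimates from $j$ disjoint blocks of size $\lfloor n/j\rfloor$. Let $I_j$ be the closed interval of radius $2jr_n\ge r_{\lfloor n/j\rfloor}$ about this median. By Hoeffding's inequality, $I_j$ misses $\theta(p)$ with probability at most $e^{-j/4}$.

Let $S_n$ be the left endpoint of the first nonempty set among $\bigcap_{i\ge j}I_i$, $j=1,\dots,n$, truncated at $\pm\sup|\theta|$. Then
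$$P_p[|S_n-\theta(p)|>4jr_n]\le5e^{-j/4},\qquad j\le n.$$
Its mean squared error is at most $Cr_n^2+Ce^{-n/4}=O(r_n^2)$.

b) By a), there is $S_n$ with mean squared error $O(1/n)$. Choose $\varepsilon_n\to0$ so that the remainder in (1.2) exceeds $\varepsilon_nn^{-1/2}$ in absolute value with probability at most $\varepsilon_n$. Let $T_n'$ be the point nearest to $T_n$ in the interval $S_n\pm(n\varepsilon_n)^{-1/2}$.

Off the exceptional event use $|T_n'-\theta|\le|T_n-\theta|+|S_n-\theta|$. On it use $|T_n'-\theta|\le|S_n-\theta|+(n\varepsilon_n)^{-1/2}$. It follows that $nE(T_n'-\theta)^2$ is bounded. Also $P[T_n'\ne T_n]\to0$ uniformly, so $T_n'$ satisfies (1.2). Its remainder, multiplied by $n^{1/2}$, is bounded in $L_2$ and tends to 0 in probability. Hence it tends to 0 in $L_1$, uniformly in $p$. □

**Lemma 2:** *Fix $0<\lambda<1/4$, and put $\kappa=2+\log(2M)$ and $N=\lceil\kappa m/\lambda^2\rceil$. Suppose an estimate $T$ based on $m$ observations has absolute bias at most $b$ and standard deviation at most $\sigma$ on $\mathbf P$, where $\sigma\ge\max(b,1/m)$. Then from $Nm$ observations one can construct $\hat\theta(t,q)$ such that, for $m\ge m_0(\lambda)$ and all $p\in\mathbf P$,*
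$$\sup_{0\le t\le1,\ q\in\mathbf P}|\hat\theta(t,q)-\theta((1-t)p+tq)|\le b+4\lambda\sigma\tag{2.3}$$
*on an event of probability at least $1-e^{-m}$.*

**Proof:** Averaging over any randomization, we may take $T$ nonrandomized. For $\omega=(\delta_i,y_i)_{i\le m}\in(\{0,1\}\times[0,1])^m$, let $T(x,\omega)$ be the value of $T$ after $x_i$ has been replaced by $y_i$ whenever $\delta_i=1$. Under $Q_{t,q}$ let all the $\delta_i,y_i$ be independent, with $\delta_i$ Bernoulli$(t)$ and $y_i\sim q$. If $x$ is a sample from $p$, the modified sample is from $(1-t)p+tq$. With $Q_0=Q_{1/2,1}$,
$$dQ_{t,q}/dQ_0\le(2M)^m.\tag{2.4}$$

Let $\psi(y)=\max(-1,\min(1,y))$. Then
$$e^{\psi(y)}\le1+y+y^2,\qquad y\in R.\tag{2.5}$$
Split the data into blocks $X^{(1)},\dots,X^{(N)}$ of size $m$. Put $Z_z(x,\omega)=\lambda(T(x,\omega)-z)/\sigma$ and
$$\Psi_{t,q}(z)=N^{-1}\sum_{j=1}^N\int\psi(Z_z(X^{(j)},\omega))\,Q_{t,q}(d\omega).$$
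This function is nonincreasing in $z$. Define $\hat\theta(t,q)=\inf\{z:\Psi_{t,q}(z)\le0\}$.

For a fixed $z$ and a fixed sign, let
$$g(\omega)=\sum_{j=1}^N\psi(\pm Z_z(X^{(j)},\omega))-NE_p\big[\pm Z_z(X^{(1)},\omega)+Z_z^2(X^{(1)},\omega)\big].$$
By (2.5), $E_pe^{g(\omega)}\le1$ for almost every $\omega$. Hence $\int e^g\,dQ_0\le e^{2m}$ except with probability $e^{-2m}$. When this inequality holds, Jensen's inequality and (2.4) give
$$\int g\,dQ_{t,q}\le\kappa m\le N\lambda^2\quad\text{for all }t,q.$$
Write $\mu=\mu(t,q)$ for the mean of $T$ under $(1-t)p+tq$. We obtain, simultaneously for all $t,q$,
$$\pm\Psi_{t,q}(z)\le\pm\lambda\frac{\mu-z}{\sigma}+\lambda^2\Big(2+\frac{(\mu-z)^2}{\sigma^2}\Big).\tag{2.6}$$

Apply this to both signs and to all multiples $z$ of $\lambda\sigma$ with $|z|\le\sup|\theta|+2\sigma$. There are at most $Cm/\lambda$ such points, so the total failure probability is at most $e^{-m}$ for large $m$.

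For each $t,q$, one grid point has $(z-\mu)/\sigma\in[3\lambda,4\lambda]$, and there (2.6) gives $\Psi_{t,q}(z)<0$. Another has $(\mu-z)/\sigma\in[3\lambda,4\lambda]$, and there $\Psi_{t,q}(z)>0$. Thus $|\hat\theta(t,q)-\mu|\le4\lambda\sigma$, and (2.3) follows. □

**Proof of Theorem 1:** Take $T$ as in Lemma 2 and put $\varepsilon=b+4\lambda\sigma$. If $\theta$ is $k$-smooth, polynomial interpolation gives constants $c_i$ such that
$$\Big|\phi'(0)-h^{-1}\sum_{i=0}^{k-1}c_i\,\phi\Big(\frac{ih}{k-1}\Big)\Big|\le Ch^{k-1},\qquad0<h\le1.$$
Take $h=\min(1,\varepsilon^{1/k})$. For polynomial $\theta$ take instead $h=1$ and $k$ larger than the degree, so that the left side is 0.

Substituting $\hat\theta(\cdot,q)$ for $\phi$ gives statistics $\hat D(q)$ such that, on the event (2.3),
$$\sup_q\Big|\hat D(q)-\int l_p(q-p)\Big|\le\eta.$$
Here $\eta=C\varepsilon$ in the polynomial case. In the $k$-smooth case $\eta=C\varepsilon^{1-1/k}$, since $\varepsilon$ will be bounded.

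Let $\hat l$ be the first $f\in\mathcal L_0$ satisfying
$$\Big|\int f(q-q')-\hat D(q)+\hat D(q')\Big|\le3\eta\quad\text{for all }q,q'\in\mathbf Q.$$
If there is none, use a fixed element of $\mathcal L_0$. On the event (2.3), $l_p$ satisfies these inequalities with $2\eta$ on the right. So a suitable $f$ exists and $\|\hat l-l_p\|_*\le5\eta$. Since $\mathcal L$ is bounded,
$$\rho_{Nm}\le5\eta+Ce^{-m/2}.\tag{2.7}$$

a) Take $\lambda=1/5$ and $b=\sigma=2R_m$ in (2.7), and use $R_m\ge cm^{-1/2}$.

b) By Lemma 1 we may take $b=o(m^{-1/2})$ and $\sigma=Cm^{-1/2}$. We have $Nm\sim\kappa m^2/\lambda^2$, and $\rho_n$ is nonincreasing. So (2.7) gives
$$\limsup_n n^{1/4}\rho_n\le C\lambda^{1/2},$$
with $C$ independent of $\lambda$. Let $\lambda\to0$.

c) By approximate projection in $\|\cdot\|_*$, there is an $\mathcal L_0$ valued estimate $\hat l$ with risk at most $C(\rho_n+n^{-1/2})$. Draw independent uniform variables $U_i,Y_i$. In the first half of the data replace $X_i$ by $Y_i$ when $U_i>t$. This gives a sample from $p_t=1+t(p-1)$, and hence an estimate $\hat l_t$ of $l_{p_t}$.

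Put $f=\int_0^1\hat l_t\,dt$ and $T=\theta(1)+n^{-1}\sum_{i>n}f(X_i)$. Conditionally on $f$, the variance of $T$ is $O(1/n)$. By (1.1) its conditional bias is at most $\int_0^1\|\hat l_t-l_{p_t}\|_*\,dt$. Minkowski's inequality finishes the proof. □

## 3. Validity of the bounds for quadratic parameters.

In this section $\mathbf P$ is either $\mathbf P_M$ or a Hölder ball
$$\{p\in\mathbf P_M:\ p\text{ periodic},\ \|p-1\|_{C^s}\le L\},\qquad s>0\text{ not an integer},\ L>0.$$
The parameter is $\theta(p)=A(p,p)$, where $A$ is any bounded symmetric bilinear form on $L_2$. We identify forms, operators and kernels, so that $l_p=2Ap$ up to a constant.

Put $\|A\|_{\mathbf P}=\sup\{|A(u,v)|:u,v\in\mathbf P-\mathbf P\}$ and
$$K(t)=\inf_B\{\|A-B\|_{\mathbf P}+t\|B\|_2\},\tag{3.1}$$
where $B$ ranges over symmetric kernels in $L_2([0,1]^2)$. This is a deterministic convex approximation problem.

**Theorem 2:**

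a) $R_n\asymp n^{-1/2}+K(1/n)$.

b) *A uniformly efficient estimate exists if and only if $K(t)=o(t^{1/2})$ as $t\to0$.*

c) *$K(1/n)\le C\bar\rho_{n^2}$. In particular, $\bar\rho_n=o(n^{-1/4})$ is sufficient for uniform efficiency.*

So for quadratic parameters on $\mathbf P_M$, the $n^{-1/4}$ rule is necessary in $L_1$ and sufficient in $L_2$. The sufficiency does not come from the usual one step argument. That argument bounds the remainder by $\|A(\hat p-p)\|_2\|\hat p-p\|_2$, and here the second factor cannot be made uniformly small.

Rates for forms which are diagonal in a basis adapted to the model are well known; see Donoho and Nussbaum (1990), J. Fan (1991) and Singh, Sriperumbudur and Póczos (2018). Juditsky and Nemirovski (2020) construct estimates of general quadratic forms by convex programming. The main new point of Theorem 2 is a matching lower bound for every $A$.

For example, let $\mathbf P=\mathbf P_M$ and $\theta(p)=\sum_j\lambda_j(\int p\varphi_j)^2$. Suppose that the $\varphi_j\in L_2^0$ are orthonormal and uniformly bounded, and that $|\lambda_j|$ is nonincreasing. Then
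$$K(1/n)\asymp n^{-1}\Big(\sum_{j\le n^2}\lambda_j^2\Big)^{1/2}.\tag{3.2}$$
For the upper bound, truncate $A$ after $n^2$ terms. For the lower bound, use $|\lambda_j-B(\varphi_j,\varphi_j)|\le C\|A-B\|_{\mathbf P}$ and Bessel's inequality. The criterion in b) becomes $\lambda_j=o(j^{-1/4})$.

In general no such decay is needed. Let $\theta(p)=\int_0^1(x^{-1}\int_0^xp)^2dx$. Its operator is bounded, by Hardy's inequality, but is not compact. Restricting the outer integral to $x\ge t$ changes $A$ by at most $M^2t$ in $\|\cdot\|_{\mathbf P}$ and leaves a kernel bounded by $1/\max(x,y,t)$. Hence $K(t)=O(t\log^{1/2}(1/t))$, and the bound is attained.

The lower bound rests on the following lemma. It says that if a bilinear form is close to any function with small mixed derivative, then it is close to a bilinear form with small kernel. The use of Gaussian fields and a power series comes from proofs of Grothendieck's inequality; see Krivine (1979).

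**Lemma 3:** *Let $\nu$ be a finite measure and $a$ a bounded bilinear form on $L_2(\nu)$. Let $F$ be a function on $L_\infty(\nu)\times L_\infty(\nu)$ which is polynomial on finite dimensional subspaces. Suppose that whenever $\|f\|_\infty,\|g\|_\infty\le1$,*

i) $|F(f,g)-a(f,g)|\le b$,

ii) *the mixed derivative $\partial_f\partial_gF(f,g)$ is given by a kernel $D_{f,g}$ with $\|D_{f,g}\|_{L_2(\nu\times\nu)}\le H$.*

*Then there is a kernel $B$ with $\|B\|_2\le4H$ and $|a(f,g)-B(f,g)|\le7b$ for all such $f,g$.*

**Proof:** Let $\mathcal C$ be the convex hull of the functions $f(x)g(y)$, where $f,g$ take the values $\pm1$. This set is symmetric, bounded by 1 and closed under pointwise products. Extend $a$ linearly to finite sums of product functions, and set
$$\Delta=\sup_{\Gamma\in\mathcal C}\{a(\Gamma)-4H\|\Gamma\|_2\}<\infty.$$
The ball $\|B\|_2\le4H$ is convex and weakly compact. The function $a(\Gamma)-\langle B,\Gamma\rangle$ is affine in each variable and weakly continuous in $B$. So the minimax theorem (K. Fan, 1953) gives
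$$\Delta=\min_{\|B\|_2\le4H}\ \sup_{\Gamma\in\mathcal C}\{a(\Gamma)-\langle B,\Gamma\rangle\}.$$
The inner supremum equals the supremum of $|(a-B)(f,g)|$ over the unit ball of $L_\infty$. It remains to show that $\Delta\le7b$.

Fix $\Gamma(x,y)=\sum_i\pi_if_i(x)g_i(y)\in\mathcal C$. Under $E_t$, let $(\xi_i,\zeta_i)$ be independent standard bivariate normal pairs with correlation $t$. Put
$$U=\sum_i\pi_i^{1/2}\xi_if_i,\qquad V=\sum_i\pi_i^{1/2}\zeta_ig_i.$$
Then $U(x),V(y)$ are standard normal with covariance $t\Gamma(x,y)$, and therefore
$$E_t\sin U(x)\sin V(y)=e^{-1}\sinh(t\Gamma(x,y)).\tag{3.3}$$

The functions $\sin U,\sin V$ are constant on the cells of a fixed finite partition. So $G(\xi,\zeta)=F(\sin U,\sin V)$ is smooth with bounded derivatives. Gaussian integration by parts gives
$$\frac d{dt}E_tG=\sum_iE_t\frac{\partial^2G}{\partial\xi_i\partial\zeta_i}=E_t\iint D_{\sin U,\sin V}(x,y)\cos U(x)\cos V(y)\,\Gamma(x,y)\,d\nu\,d\nu.$$
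By ii) this is at most $H\|\Gamma\|_2$. Integrating over $0\le t\le1$ and using i) and (3.3),
$$a(\sinh\Gamma)\le2eb+eH\|\Gamma\|_2.\tag{3.4}$$

For odd $j\ge3$, the pointwise power $-\Gamma^j$ belongs to $\mathcal C$, and $\|\Gamma^j\|_2\le\|\Gamma\|_2$. Thus $-a(\Gamma^j)\le\Delta+4H\|\Gamma\|_2$. Expand $\sinh\Gamma$ in (3.4); the series converges in a finite dimensional space. With $\tau=\sinh1-1<0.18$ we get
$$a(\Gamma)\le2eb+\tau\Delta+(e+4\tau)H\|\Gamma\|_2.$$
Since $e+4\tau<4$, taking the supremum gives $\Delta\le2eb+\tau\Delta$. Hence $\Delta\le7b$. □

**Proof of Theorem 2:** *Lower bounds.* In both models there are a finite measure $\nu$ and bounded linear maps $J:L_2(\nu)\to L_2^0$ and $J^-:L_2\to L_2(\nu)$ with these properties:

1. If $\|f\|_\infty\le2$, then $1+Jf\in\mathbf P$ and $1+Jf\ge1/2$.
2. If $u\in\mathbf P-\mathbf P$, then $JJ^-u=u$ and $\|J^-u\|_\infty\le C$.

For $\mathbf P_M$, take Lebesgue measure, $Jf=c(f-\int f)$ and $J^-u=u/c$, with $c$ small.

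For a Hölder ball, use periodized Meyer wavelets $\psi_{ji}$, $j\ge0$, $0\le i<2^j$. They form an orthonormal basis of $L_2^0$, and on that space $\|u\|_{C^s}\asymp\sup_{j,i}2^{j(s+1/2)}|\int u\psi_{ji}|$ (Meyer, 1992). Give the index $(j,i)$ mass $2^{-j(2s+1)}$ and put
$$Jf=c\sum_{j,i}2^{-j(s+1/2)}f(j,i)\psi_{ji}.$$
Let $J^-$ be the inverse of $J$, extended by 0 on constants.

Let $T$ be an estimate from $n$ observations, with absolute bias at most $b$ and standard deviation at most $\sigma$ on $\mathbf P$. We may take it symmetric and nonrandomized. Its mean $\Theta(p)=\int T(x)\prod_ip(x_i)\,dx$ is a polynomial in $p$.

Let $T_{2,p}$ be the second kernel in the Hoeffding decomposition of $T$ under $p$. For bounded $u,v$ with integral 0,
$$\Theta''(p)(u,v)=n(n-1)\iint T_{2,p}(x,y)u(x)v(y)\,dx\,dy,$$
while orthogonality of that decomposition gives
$$\binom n2\iint T_{2,p}^2(x,y)p(x)p(y)\,dx\,dy\le\sigma^2.$$
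Hence, for $p\in\mathbf P$ with $p\ge1/2$, the form $\Theta''(p)$ has a kernel of norm at most $3n\sigma$.

Apply Lemma 3 to $a(f,g)=A(Jf,Jg)$ and
$$F(f,g)=\frac18\sum_{\delta,\delta'=\pm1}\delta\delta'\,\Theta(1+\delta Jf+\delta'Jg).$$
Replacing $\Theta$ by $\theta$ turns $F$ into $a$, so i) holds. Condition ii) holds with $H=Cn\sigma$. Compose the resulting kernel with $J^-$ in both arguments and symmetrize. We obtain
$$K(t)\le C(b+tn\sigma)\quad\text{for every }t>0.\tag{3.5}$$

Taking $t=1/n$ gives the lower bound in a). If a uniformly efficient estimate exists, apply (3.5) to the estimate of Lemma 1 b), with $n=\lceil\lambda/t\rceil$. Then $\limsup_{t\to0}t^{-1/2}K(t)\le C\lambda^{1/2}$ for every $\lambda>0$. This proves necessity in b).

For c), let $\hat l$ be a symmetric estimate from $n^2$ observations with $L_2$ risk at most $\sigma$. Use instead
$$F(f,g)=\frac14\int\big(E_{1+Jf}\hat l-E_{1-Jf}\hat l\big)Jg.$$
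Then i) holds with $b=C\sigma$. The derivative of $p\mapsto E_p\hat l$ has kernel $n^2\hat l_{1,p}$, where $\hat l_{1,p}$ is the first, $L_2$ valued, Hoeffding kernel. Since $n^2E_p\|\hat l_{1,p}(X)\|_2^2\le\sigma^2$, condition ii) holds with $H=Cn\sigma$. Lemma 3 gives $K(1/n)\le C\sigma$.

*Upper bounds.* We use a second order one step estimate, of the kind in Robins et al. (2008). Put $K_n=K(1/n)+1/n$ and choose $B$ with $\|A-B\|_{\mathbf P}+\|B\|_2/n\le K_n$. Let $P_n,P_n'$ be the empirical measures of two samples of size $n$. Choose $\hat p\in\mathbf Q$ to minimize, within 1,
$$\Lambda(q)=\frac{\|Bq-BP_n\|_2}{n^{1/2}K_n}.$$
In the Hölder case add to $\Lambda$ the term $\|q-\check p\|_2/\varepsilon_n$. Here $\check p$ is a wavelet projection estimate from the first sample, with maximal $L_2$ risk $\varepsilon_n\to0$.

Since $E\|BP_n-Bp\|_2^2\le M\|B\|_2^2/n$, we have $E\Lambda^2(p)\le C$. With $u=p-\hat p$, it follows that
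$$E\|Bu\|_2^2\le CnK_n^2.\tag{3.6}$$
In the Hölder case also $E\|u\|_2^2\to0$ uniformly.

Let $U_n$ be the U-statistic of the second sample with kernel $B(x,y)-B\hat p(x)-B\hat p(y)+B(\hat p,\hat p)$. Set
$$T=\theta(\hat p)+P_n'\tilde l_{\hat p}+U_n.$$
The Hoeffding decomposition, given the first sample, yields
$$T-\theta(p)=(P_n'-P)l_{\hat p}+(B-A)(u,u)+2(P_n'-P)Bu+W_n,\tag{3.7}$$
where $EW_n^2\le C\|B\|_2^2/n^2$. The first term has mean square $O(1/n)$. By (3.6) and the choice of $B$, each of the others has mean square $O(K_n^2)$. Since $K(3t)\le3K(t)$, this proves a).

Now suppose $K_n=o(n^{-1/2})$. The first term of (3.7) is $P_n'\tilde l_p-2(P_n'-P)Au$. In the Hölder case $(P_n'-P)Au=o_P(n^{-1/2})$, because $A$ is bounded and $E\|u\|_2^2\to0$.

In $\mathbf P_M$, write $Au=Bu+(A-B)u$. The first part is controlled by (3.6). The second has $\|\cdot\|_*$ norm at most $K_n$, so by (2.1) it is within $CK_n$ of a constant in $L_1$. Therefore $E|(P_n'-P)(A-B)u|\le CK_n$.

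In both cases $T=\theta(p)+P_n'\tilde l_p+o_P(n^{-1/2})$ uniformly. Interchange the two samples and average to get (1.2). □

## 4. Conditions on the class of influence functions.

We return to any model and parameter satisfying 1) and 2). Let $H_*(\varepsilon)$ and $H_2(\varepsilon)$ be the logarithms of the $\varepsilon$-covering numbers of $\mathcal L$ in $\|\cdot\|_*$ and $\|\cdot\|_2$, with centres in $\mathcal L$. The *exponent* of an entropy is the infimum of the $\gamma$ for which it is $O(\varepsilon^{-\gamma})$.

**Theorem 3:** *Let $\theta$ be $k$-smooth for some $k\ge2$.*

a) *If $\int_0^1H_2^{1/2}(\varepsilon)\,d\varepsilon<\infty$, a uniformly efficient estimate exists. If $H_2(\varepsilon)=O(\varepsilon^{-\gamma})$ with $\gamma>2$, then $R_n=O(n^{-1/\gamma})$.*

b) *If $R_n=O(n^{-\alpha})$, $\alpha>0$, then $H_*(\varepsilon)=O(\varepsilon^{-2k/((k-1)\alpha)})$. For polynomial $\theta$ this improves to $O(\varepsilon^{-2/\alpha})$, and uniform efficiency implies $H_*(\varepsilon)=o(\varepsilon^{-4})$.*

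c) *$R_n=O(n^{-\alpha})$ for some $\alpha>0$ if and only if $H_*$ has finite exponent.*

For infinitely smooth $\theta$, an exponent of $H_2$ below 2 thus gives efficiency, while an exponent of $H_*$ above 4 excludes the uniform rate $n^{-1/2}$. Part a) combines chaining with minimum distance estimation in the manner of Yatracos (1985). No entropy condition is placed on the model itself.

For polynomial parameters, the failure of a rate is not caused by asking for uniformity.

**Theorem 4:** *Let $\theta$ be polynomial, $r_n>0$ and $nr_n$ nondecreasing. Suppose $R_n/r_n$ is unbounded. Then for any estimates $T_n$, the sequence $(T_n-\theta(p))/r_n$ is bounded in probability only for $p$ in a set of first category in $(\mathbf P,\|\cdot\|_1)$.*

Together the theorems give a dichotomy for polynomial parameters. If $H_*$ has finite exponent, a polynomial rate is attained uniformly. Otherwise, for any estimates and for a dense set of fixed $p$ whose complement is of first category,
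$$\limsup_nP_p[|T_n-\theta(p)|\ge n^{-\alpha}]>0\quad\text{for all }\alpha>0.$$
The example of Ritov and Bickel falls in the second case, since $\mathcal L=2(\mathbf P_M-1)$ is not even totally bounded in $L_1$. Likewise, in the setting of Theorem 2, an estimate which is $n^{1/2}$ consistent at every fixed $p$ exists if and only if $K(t)=O(t^{1/2})$.

**Proof of Theorem 3:** a) For $0\ne f\in L_2$ and $v>0$, truncate $f$ at $\pm\|f\|_2(Mn/v)^{1/2}$, and let $\hat\mu_v(f)$ be the sample mean of the truncated function. By (2.5) and Markov's inequality,
$$P_p\Big[\Big|\hat\mu_v(f)-\int fp\Big|>2\|f\|_2(Mv/n)^{1/2}\Big]\le2e^{-v}.\tag{4.1}$$

Rescale so that $\|l_p\|_2\le1$. Let $\mathcal N_0=\{0\}$, and for $j\ge1$ let $\mathcal N_j$ be a smallest $2^{-j}$-net of $\mathcal L$ in $L_2$. Let $\mathcal F_j$ consist of the nonzero differences of members of $\mathcal N_{j-1}\cup\mathcal N_j$. Put $v_j=2H_2(2^{-j})+j+v$.

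Choose the first $\hat p\in\mathbf Q$ such that
$$\Big|\hat\mu_{v_j}(f)-\int f\hat p\Big|\le3\|f\|_2(Mv_j/n)^{1/2},\qquad f\in\mathcal F_j,\ j\le n.$$
If there is none, put $\hat p=1$. By (4.1), with probability at least $1-5e^{-v}$ a solution exists and
$$\Big|\int f(\hat p-p)\Big|\le C\|f\|_2\min\{1,(v_j/n)^{1/2}\},\qquad f\in\mathcal F_j,\ j\ge1.$$
The bound $C\|f\|_2$, which also covers $j>n$, is the Cauchy–Schwarz inequality.

Set $\Delta_i=C\sum_{j\ge i}2^{-j}\min\{1,(v_j/n)^{1/2}\}$. Summing along the nets, on the same event we have, for $l,l'\in\mathcal L$,
$$\Big|\int l(\hat p-p)\Big|\le\Delta_1,\qquad\Big|\int(l-l')(\hat p-p)\Big|\le\Delta_i\ \text{ if }\|l-l'\|_2\le2^{1-i}.\tag{4.2}$$
By (1.1), $|\theta(\hat p)-\theta(p)|\le\Delta_1$. If $H_2=O(\varepsilon^{-\gamma})$ with $\gamma>2$, take $v=4$. Then $\Delta_1=O(n^{-1/\gamma})$, and Lemma 1 gives the stated rate.

Now suppose the entropy integral is finite and $v\le\log n$. Then $\Delta_1\le C(n^{-1}\log n)^{1/2}$. Let $p'$ lie on the segment from $p$ to $\hat p$. By (1.1) and (4.2), for all $q\in\mathbf P$ and $0\le h\le1$,
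$$|\theta((1-h)p'+hq)-\theta((1-h)\hat p+hq)|\le\Delta_1.$$
Taylor's formula at $h=0$ then gives $\|l_{p'}-l_{\hat p}\|_*\le C(\Delta_1/h+h)$ for $0<h\le1$. So this norm is $O((n^{-1}\log n)^{1/4})$.

The closure of $\mathcal L-\mathcal L$ is compact in $L_2^0$. On it $\|\cdot\|_*$ is continuous and vanishes only at 0. Hence there are integers $i_n\to\infty$, independent of $p$ and of $v\le\log n$, such that $\|l_{p'}-l_{\hat p}\|_2\le2^{1-i_n}$. Choose $v=\min(i_n,\log n)$. The event (4.2) then has probability tending to 1, and $n^{1/2}\Delta_{i_n}\to0$.

With a second sample put $T=\theta(\hat p)+P_n'\tilde l_{\hat p}$. For $p_t=(1-t)\hat p+tp$,
$$T-\theta(p)-P_n'\tilde l_p=(P_n'-P)(l_{\hat p}-l_p)+\int_0^1\!\!\int(l_{\hat p}-l_{p_t})(p-\hat p)\,dt.$$
On our event the first term has conditional variance $o(1/n)$, and the second is at most $\Delta_{i_n}$ in absolute value. Interchanging the samples and averaging gives (1.2).

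b) If $\varepsilon>4\rho_n$, some $\hat l$ satisfies $P_p[\|\hat l-l_p\|_*\le\varepsilon/2]\ge1/2$ for every $p$. Each of these events has probability at least $M^{-n}/2$ under the uniform density. They are disjoint for influence functions more than $\varepsilon$ apart. Therefore
$$H_*(\varepsilon)\le n\log M+\log2\quad\text{if }\varepsilon>4\rho_n.\tag{4.3}$$
The same argument applies to $H_2$ and $\bar\rho_n$. Now b) follows from (4.3) and Theorem 1.

c) Necessity follows from b). For sufficiency, suppose $H_*=O(\varepsilon^{-\gamma})$. Take a smallest $\varepsilon$-net of $\mathcal L$ in $\|\cdot\|_*$. Apply (4.1) to its members with $v=H_*(\varepsilon)+3$, and fit $\hat p$ to these finitely many estimates as in a). With probability at least $7/8$,
$$|\theta(\hat p)-\theta(p)|\le\sup_{l\in\mathcal L}\Big|\int l(\hat p-p)\Big|\le\varepsilon+C(v/n)^{1/2}.$$
Take $\varepsilon=n^{-1/(\gamma+2)}$ and apply Lemma 1. □

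**Proof of Theorem 4:** Let $D$ bound the degree of $\theta$. Put
$$G_j=\Big\{p:\ P_p[|T_n-\theta(p)|>jr_n]\le\frac1{8(D+1)}\ \text{ for all }n\Big\}.$$
These probabilities are lower semicontinuous in $p$, so $G_j$ is closed. Every $p$ at which the normalized error is bounded in probability belongs to some $G_j$. It suffices to show that no $G_j$ has an interior point.

Suppose $p_0$ is one. For some $h>0$ we then have $p_0+t(p-p_0)\in G_j$ for all $p\in\mathbf P$ and $0\le t\le h$. From a sample from $p$, simulate samples at $t=0,h/D,\dots,h$ and apply $T_n$ to each. Extrapolate the results to $t=1$ by a polynomial of degree $D$. This estimates $\theta(p)$ within a constant multiple of $r_n$ with probability at least $7/8$, for every $p$. Lemma 1 gives $R_n=O(r_n)$, a contradiction. □

## 5. The exponents are sharp.

Let $\mathbf P=\mathbf P_M$. Let $w_j$ be the Walsh functions in Paley order, and put $\beta_j=\int pw_j$. Consider
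$$\theta_2(p)=\sum_{i\ge0}2^{-i/\gamma}\sum_{2^i\le j<2^{i+1}}\beta_j^2,\qquad\theta_3(p)=\sum_{j\ge2}(\log j)^{-1/\gamma}\beta_j^3.$$
Both are polynomial parameters satisfying 2), since $|\beta_j|\le1$ and $\sum\beta_j^2\le M$.

**Theorem 5:** *Let $\gamma>2$.*

a) *For both parameters, $H_*(\varepsilon)\asymp H_2(\varepsilon)\asymp\varepsilon^{-\gamma}$ as $\varepsilon\to0$, and $\rho_n\asymp\bar\rho_n\asymp n^{-1/\gamma}$.*

b) *For $\theta_2$, $R_n\asymp n^{-1/2}+n^{-2/\gamma}$. A uniformly efficient estimate exists if and only if $\gamma<4$.*

c) *For $\theta_3$, $R_n\asymp n^{-1/\gamma}$, and no estimate is uniformly efficient.*

*The assertions about $\theta_3$ hold also for $\gamma=2$.*

So the quadratic parameter attains one end of Theorem 1 and the cubic parameter attains the other. For $2<\gamma<4$ their influence functions have the same order of entropy and are equally hard to estimate. Yet one parameter achieves its bound and the other is not even $n^{1/2}$ estimable. No criterion using only these orders of magnitude can close the gap between 2 and 4.

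**Proof:** a) By (4.3) and its $L_2$ version, it suffices to show that $\bar\rho_n\le Cn^{-1/\gamma}$ and $H_*(\varepsilon)\ge c\varepsilon^{-\gamma}$. Let $\hat\beta_j=P_nw_j$ and $a=\min(1,M-1)$.

For $\theta_2$, estimate $l_p$ by using $\hat\beta_j$ for $j\le n$ and 0 for $j>n$. The mean squared $L_2$ error is at most
$$Cn^{-1}\sum_{j\le n}j^{-2/\gamma}+Cn^{-2/\gamma}=O(n^{-2/\gamma}).$$

For the entropy, use the perturbations of Ritov and Bickel. Let $h$ take the values $+1$ and $-1$, in either order, on the two halves of each dyadic interval of length $2^{-i}$. Then $l_{1+ah}=2a2^{-i/\gamma}h$. By the Varshamov–Gilbert bound, there are $e^{c2^i}$ such $h$ at mutual $L_1$ distance at least $c$. Now use (2.1).

For $\theta_3$ we have $l_p=3\sum_jc_j\beta_j^2w_j$, where $c_j=(\log j)^{-1/\gamma}$. The densities $1+aw_j$, $2\le j\le N$, have influence functions at mutual $L_1$ distance at least $3a^2c_N$. This gives the entropy lower bound.

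Let $\tilde\beta_j$ be $\hat\beta_j$ soft thresholded at $\tau_j=2(n^{-1}\log j)^{1/2}$, and put $z_j=(|\hat\beta_j-\beta_j|-\tau_j)_+$. Then
$$|\tilde\beta_j^2-\beta_j^2|\le2|\beta_j|\min(1,2\tau_j)+2z_j.$$
Hoeffding's inequality gives $Ez_j^2\le C/(nj^2)$. For $\gamma\ge2$ we also have $c_j^2\min(1,n^{-1}\log j)\le n^{-2/\gamma}$. So $3\sum_jc_j\tilde\beta_j^2w_j$ has mean squared $L_2$ error $O(n^{-2/\gamma})$.

b) This follows from Theorem 2 and (3.2).

c) The upper bound follows from Theorem 1 c). For the lower bound, mix the laws of $n$ observations from $1+aw_j$ uniformly over $3^n<j\le2\cdot3^n$. The $\chi^2$ divergence of this mixture from the uniform law is
$$3^{-n}\{(1+a^2)^n-1\}\to0.$$
But $\theta_3(1)=0$, whereas $\theta_3(1+aw_j)=a^3c_j\ge cn^{-1/\gamma}$. Hence $R_n\ge cn^{-1/\gamma}$.

At all these densities $\|l_p\|_2\to0$ uniformly as $n\to\infty$. So (1.2) would give an error $o_P(n^{-1/2})$ there. For $\gamma\ge2$ this would distinguish the mixture from the uniform law, which is impossible. □

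**Note:** 1) The norm in Theorem 1 matters. On a Hölder ball $\|\cdot\|_*$ is much weaker than $\|\cdot\|_2$. There is thus no conflict with Bickel and Ritov (1988), who estimate $\int p^2$ efficiently for $s>1/4$, although $\bar\rho_n=o(n^{-1/4})$ requires $s>1/2$.

2) Lemma 2 uses only boundedness of $\theta$, not differentiability. It does use convexity of the model. Our results therefore do not cover the partially linear model, the second example of Ritov and Bickel.

3) Two questions remain. One is to find an analogue of (3.1) in degree three or more. The other concerns the boundary case $K(t)\asymp t^{1/2}$. There uniform efficiency fails and the rate $n^{-1/2}$ is attained, but we have not determined when an estimate can be efficient at each fixed $p$.

## References

Babai, L. and Kimmel, P.G. (1997). Randomized simultaneous messages: solution of a problem of Yao in communication complexity. *Proc. 12th IEEE Conf. on Computational Complexity*, 239–246.

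Balakrishnan, S., Kennedy, E.H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bickel, P.J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, **50**, 381–393.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.*, **23**, 11–29.

Blais, E., Canonne, C.L. and Gur, T. (2019). Distribution testing lower bounds via reductions from communication complexity. *ACM Trans. Comput. Theory*, **11**.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, **48**, 1148–1185.

Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

Chaubet, Y. and Divol, V. (2025). Minimax spectral estimation of weighted Laplace operators. arXiv:2511.22694.

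Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R.I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.*, **44**, 2695–2725.

Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.*, **19**, 633–667.

Donoho, D.L. and Nussbaum, M. (1990). Minimax quadratic estimation of a quadratic functional. *J. Complexity*, **6**, 290–323.

Fan, J. (1991). On the estimation of quadratic functionals. *Ann. Statist.*, **19**, 1273–1294.

Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.*, **39**, 42–47.

Juditsky, A. and Nemirovski, A. (2020). Estimating linear and quadratic forms via indirect observations. *Bernoulli*, **26**, 2639–2669.

Klaassen, C.A.J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. *Ann. Statist.*, **15**, 1548–1562.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

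Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, **31**, 16–30.

Laurent, B. (1996). Efficient estimation of integral functionals of a density. *Ann. Statist.*, **24**, 659–681.

Meyer, Y. (1992). *Wavelets and Operators.* Cambridge University Press.

Ritov, Y. and Bickel, P.J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.*, **18**, 925–938. (Technical Report 116, University of California, Berkeley, revised 1988.)

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, **2**, 335–421.

Singh, S., Sriperumbudur, B.K. and Póczos, B. (2018). Minimax estimation of quadratic Fourier functionals. arXiv:1803.11451.

van der Vaart, A.W. (1998). *Asymptotic Statistics.* Cambridge University Press.

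Yatracos, Y.G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, **13**, 768–774.
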